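\documentclass{llncs}
\usepackage{amsmath,amssymb,framed,color}
\definecolor{shadecolor}{rgb}{0.9,0.9,0.9}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Opal}{\textsc{Opal}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Inf}{\mathsf{I}}

\begin{document}

\title{Tight Bounds for Competitive End-to-End Throughput
in Jammed Unit Disk Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\sloppy

\begin{abstract}
Jamming-resistant MAC protocols are usually judged by the number of messages
that nodes receive, whether or not the receivers have any use for them. This
paper counts the value of the packets that reach their destinations. The
network is a unit disk graph. An adaptive adversary injects the packets and
may jam each node separately in a $(1-\epsilon)$-fraction of the rounds. We
compare against the best store-and-forward schedule that knows all jamming in
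advance, uses hops of length at most $1-\delta$, and has bounded delay. For
fixed $\delta>0$ and traffic to $r$ destinations, we show that the optimal
competitive ratio is $\Theta(1/\min\{r,\log(1/\epsilon)\})$. With many
destinations, the ratio falls to $O(\epsilon)$ if the protocol may not use
network coding, or if the bound on hop length or on delay is dropped. The
optimal ratio is attained, for every placement of the nodes, by a local
protocol called \Opal. It needs node positions and identifiers, bounds on the
model parameters, and sufficiently large packets. For fixed $\epsilon$,
packets of polylogarithmic size suffice and the additive term is polynomial.
\end{abstract}

\section{Introduction}

A multi-hop wireless network exists to carry packets between nodes that cannot
hear each other. A jammer can disturb this at little cost, and if it controls
several devices, it can choose round by round which nodes are able to listen.
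Richa, Scheideler, Schmid and Zhang~\cite{jade} asked whether a protocol can
make asymptotically optimal use of the rounds that such a jammer leaves alone.
Their medium access control (MAC) protocol \textsc{Jade} gives a positive
answer for sufficiently dense unit disk graphs. Even if each node is jammed in
all but an $\epsilon$-fraction of the rounds, the total number of receptions
is a constant fraction of the total number of non-jammed rounds.

That guarantee counts every reception. However, a sender does not know which
neighbor will be able to listen, and the jammer can arrange that it is almost
never the neighbor for which the message was meant. The channel then looks
well used while hardly any packet makes progress. A scheduler that knew the
jamming in advance would have no such trouble. We therefore ask: \emph{How
much of the best possible end-to-end throughput can a distributed protocol
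obtain without knowing who will be jammed next?}

In the model below we answer this up to a constant factor. If all packets go
to one sink, or to a constant number of sinks, a constant fraction is
achievable however small $\epsilon$ is. For general traffic the answer is
$\Theta(1/\log(1/\epsilon))$. This requires the nodes to code over packets
that were meant for others. Protocols that only forward packets, including any
routing algorithm on top of \textsc{Jade}, guarantee at most an
$O(\epsilon)$-fraction.

\subsection{Model}

\paragraph{Network and jammer.}
The channel and the jammer are those of~\cite{jade}. Nodes are points in the
plane, and two nodes are neighbors if their distance is at most~$1$. In each
synchronous round a node either transmits or listens. A non-jammed listener
receives a message if exactly one neighbor transmits, and senses an idle
channel if none does. Every other listener senses a busy channel.

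The adversary knows the protocol, the states of all nodes and all past coin
flips. It selects the jammed nodes of a round before the nodes flip their
private coins for that round. It is \emph{$(T,1-\epsilon)$-bounded}: in any
$w\ge T$ consecutive rounds, every node is non-jammed at least $\epsilon w$
times. We assume $0<\epsilon\le 1/2$.

\paragraph{Traffic.}
The nodes have distinct identifiers in $\{1,\dots,n\}$, where $n\ge2$. At the
start of each round, the adversary may inject one packet for each ordered pair
$(s,d)$ of distinct nodes. The packet appears at $s$ and has destination $d$,
a content of $B$ bits, and a value in $\{1,\dots,n\}$. Let $r\ge1$ bound the
number of different destinations that the adversary uses.

A message has $2B$ bits, which leaves room for a packet and a header. A
protocol may fill messages in any way and may drop packets. A packet is
\emph{delivered} when its destination outputs its content. Wrong outputs are
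not allowed. Let $\ALG(I)$ be the total value delivered during the time
interval~$I$.

\paragraph{Benchmark.}
Fix $0<\delta\le1/3$ and an integer $D\ge1$. A \emph{schedule} is chosen in
hindsight for the jamming and the injections that occurred. In each round it
lets any set of nodes transmit one stored packet each, under the same channel
rules. A receiver may store the packet if the sender is within distance
$1-\delta$. A packet counts if it is injected during $I$ and reaches its
destination during $I$ and within $D$ rounds. Let $\OPT(I)$ be the largest
total value that a schedule achieves.

A protocol is \emph{$c$-competitive} with additive term $K$ if, for all
sufficiently large $B$, every network and adversary as above, every interval
$I$ and every $\lambda\ge1$,
\[
 \ALG(I)\ \ge\ c\cdot\OPT(I)-\lambda K
 \qquad\text{with probability at least }1-e^{-\lambda}.
\]
Here $K$ may depend on $n,T,D,\epsilon,\delta$, but not on $I$ or $B$.

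\paragraph{Knowledge.}
All nodes start in round~1. Each knows its identifier, its position and the
parameters $n,T,D,\epsilon,\delta$. It knows neither $r$ nor its neighbors.
This is more knowledge than \textsc{Jade} needs. However, overestimating $n$,
$T$ or $D$ does not affect our ratio, and underestimating $\epsilon$
polynomially costs only a constant factor. We write $\log$ for $\log_2$.

\subsection{Related Work}

Competitive medium access against a $(T,1-\epsilon)$-bounded jammer was
introduced by Awerbuch, Richa and Scheideler~\cite{ars} for single-hop
networks. It was extended to unit disk graphs~\cite{jade}, reactive
jammers~\cite{antijam} and the SINR model~\cite{sade}. These papers count
successful transmissions or receptions. The multi-hop results assume that all
nodes are jammed alike or that every node has at least $2/\epsilon$ nodes in
its range.

Moving packets from long queues to short ones, with a quadratic potential as
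the measure of progress, goes back to Tassiulas and Ephremides~\cite{te} and
to Awerbuch and Leighton~\cite{al}. This balancing method copes with
adversarial traffic and links~\cite{abbs}, also in wireless
networks~\cite{az,jrs}. In those adversarial models a node learns which links
are usable before it chooses what to send. That is exactly what a jammer
hides. Our benchmark and admission rule follow this line of work. For random
losses, Neely and Urgaonkar~\cite{nu} hand a packet to the best of the nodes
that happened to receive it, and our \emph{forward} action does the same.

Coding over overheard packets is used in practice~\cite{cope} and has been
studied in depth for the broadcast erasure channel with feedback.
Wang~\cite{wang} and Gatzianas, Georgiadis and Tassiulas~\cite{ggt} give an
outer bound and attain it for symmetric memoryless erasures.
Lemma~\ref{lem:outer} below adapts their bound. Our hierarchy of coded words,
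with its harmonic total cost, is modeled on these schemes and on that of
Maddah-Ali and Tse~\cite{mat}. Athanasiadou et al.~\cite{aggt} control XOR
coding at a single sender by balancing. Coded words formed by the receivers
themselves appear in device-to-device caching~\cite{jcm}.

Closest to our question, Kannan and Viswanath~\cite{kv} compare the feedback
capacity of the symmetric erasure channel with its cut bound, and use this for
multiple unicast in networks of such channels. All these coding results for
erasure channels assume random erasures with fixed statistics. In our setting
the erasures are adaptive and arbitrarily correlated, the senders interfere
with each other, no node holds all packets, and feedback must cross the jammed
channel too. We handle adaptivity by a minimax argument in the manner of
Blackwell~\cite{blackwell}. We know of no earlier end-to-end guarantee against
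the adversary of~\cite{jade}.

\subsection{Our Contributions}

We present a protocol called \Opal\ (``overheard packet algebra''). Every node
runs the same code and acts only on information from its neighbors. The
protocol does not need to distinguish idle from busy channels.

\begin{theorem}\label{th:main}
In the above model, \Opal\ is
\[
 \Omega\!\left(\frac{\delta^2}{\min\{r,\log(1/\epsilon)\}}\right)
 \text{-competitive}
\]
with additive term $K=(n/\epsilon)^{O(1/\epsilon^2)}(TD/\delta)^{O(1)}$. This
holds for every packet size $B\ge B_0$, where
$B_0=(\epsilon\delta)^{-O(1)}\log^2(nTD)$.
\end{theorem}

There is no condition on node density or on the uniformity of the jammer, and
the ratio does not depend on the size of the network or the number of hops.
The additive term is large, so the theorem identifies the achievable long-run
throughput and does not provide a practical design. For fixed $\delta$, the
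ratio is optimal.

\begin{theorem}\label{th:lower}
Let $T\ge1/\epsilon$ and $n\ge3\lceil\epsilon^{-2}\rceil$.
\begin{itemize}
\item[(a)] Every $c$-competitive protocol has
$c=O(1/\min\{r,\log(1/\epsilon)\})$. This holds for single-hop networks,
oblivious adversaries and $D=1$. If $r\ge1/\epsilon$, it holds even when all
packets have value~$1$.
\item[(b)] If the number of destinations is unrestricted, then
$c=O(\epsilon)$ in each of the following cases: (i) the protocol does not
code; (ii) the benchmark has $\delta=0$; (iii) the benchmark has $D=\infty$.
\end{itemize}
\end{theorem}

Here a protocol \emph{does not code} if each message carries at most one
packet, and a destination delivers a packet only upon receiving a message that
carries it.

\section{Description of \Opal}

We first explain the ideas on a small example and then give the exact rules.

\subsection{Intuition}

Suppose that a sender has packets for $1/\epsilon$ mutually adjacent
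receivers, and that in each round one random receiver can listen. An uncoded
packet reaches its addressee with probability $\epsilon$. The other receptions
are still useful, because they spread knowledge of the packet.

Suppose that nodes $v_1,\dots,v_j$ want to share words $e_1,\dots,e_j$, where
$e_i$ is known to $v_{i-1}$ and $v_i$ (indices modulo $j$). It is enough to
share the $j-1$ words $e_i\oplus e_{i+1}$ for $1\le i<j$, and $v_i$ can form
the $i$th of them by itself. If $v_i$ transmits this word once and anybody
hears it, the word is again known to two nodes, in a group that has grown by
one. So the step can be repeated. The number of words falls like $1/j$, and
reaching groups of size $k$ costs $O(\log k)$ transmissions per packet. For
$k\approx\epsilon^{-2}$, so few words remain that they can be sent to
everybody with an erasure code.

Two obstacles remain. First, the jammer can change its favorite listeners at
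any time, so the groups will not fill up evenly. We let queue lengths decide
what is sent and combined. The key fact (Lemma~\ref{lem:plan}) is that a
single distribution over transmissions is good for all possible listeners at
once.

Second, we cannot reserve many rounds for any fixed purpose. The jammer would
leave other nodes free in exactly those rounds, to the benefit of the
benchmark. Data is therefore sent by random access with a constant total
probability per disk, as in \textsc{Jade}. Everything else is squeezed into an
$\epsilon$-fraction of the time.

\subsection{Protocol Description}

\paragraph{Cells.}
Partition the plane into squares of side $\delta/2$, called \emph{cells}. We
identify a cell with the set of its nodes and ignore empty cells. A node
\emph{covers} a cell if it is within distance $1$ of every point of the
square. Color the cells periodically with period $z=\lceil8/\delta\rceil+2$ in
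both directions, using $\chi=z^2$ colors. Cells have diameter less than
$\delta$, and distinct cells of one color are more than $4$ apart. Hence:
\begin{itemize}
\item[(G1)] A node within distance $1-\delta$ of $v$ covers the cell of $v$.
In particular, every node covers its own cell.
\item[(G2)] A disk of radius $2$ meets at most one cell of each color.
\end{itemize}

\paragraph{Parameters.}
We set
\begin{align*}
 k&=\lceil\epsilon^{-2}\rceil, &
 h&=1+2\textstyle\sum_{j=2}^{k-1}1/j, &
 L&=30\chi k\,n^{k+1}TD,\\
 \theta&=5L, &
 f&=\lceil\epsilon^2L/(8\chi)\rceil, &
 A&=4nk\theta,\\
 H&=k!\,nA, &
 R&=4n^k, &
 \Lambda&=k!\,RH,
\end{align*}
and $B_0=100\chi k\log^2H$. Note that $k\ge4$, $h\le k-1$ and
$h=O(\log(1/\epsilon))$.

\paragraph{Queues.}
A \emph{word} is a string of $B+1$ bits. A packet is stored as a word whose
extra bit says whether it is real or a dummy. For each $d\ne v$, node $v$
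keeps a \emph{stock} of packets for $d$ and a counter $Q(v,d)$. Initially the
stock consists of $\Lambda$ dummies and the counter is $0$. We always have
$Q(d,d)=0$. A destination outputs the real packets that it obtains and
discards the dummies.

Each cell $C$ has the following ordered queues of words, initially empty. The
index $\sigma$ is a tuple of nodes of $C$, with repetitions allowed.
\begin{itemize}
\item $Y(\sigma)$, for $2\le|\sigma|<k$. Its words are known to the last node
of $\sigma$.
\item $Z(\sigma)$, for $3\le|\sigma|\le k$. Its words are known to the last
two nodes of $\sigma$.
\item One \emph{flush queue} $F_C$. For $|\sigma|=k$, the name $Y(\sigma)$
stands for $F_C$. A word put there is labeled with $\sigma$ and is known to
the last node of $\sigma$.
\end{itemize}
All nodes of $C$ keep the same record of the operations on these queues,
although each knows only some of the words. We use the name of a queue also
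for its length. These lengths and the counters $Q(v,d)$ are called
\emph{heights}. There are at most $R$ of them.

\paragraph{Actions.}
A cell $C$ has three kinds of \emph{actions}. In each of them a sender
transmits one word. A node $w\in C$ that sends or receives this message is a
\emph{witness}. If the action $a$ is later \emph{executed} with witness $w$,
it has the following effect and \emph{gain} $g(a,w)$. Below, $u$ covers $C$,
$d\ne u$ and $v\in C$.
\begin{itemize}
\item \emph{forward}$(u,d)$: Node $u$ sends a packet from its stock for $d$.
The packet passes to $w$, $Q(u,d)$ falls by one and $Q(w,d)$ rises by one. The
gain is $Q(u,d)-Q(w,d)$.
\item \emph{enter}$(u,v,d)$: Node $u$ sends a packet from its stock for $d$.
The packet passes to $Y(vw)$ and is now \emph{owed} to $v$. Moreover, $Q(u,d)$
falls by one and $Q(v,d)$ rises by one. The gain is $Q(u,d)-Q(v,d)-Y(vw)$.
\item \emph{spread}$(\sigma)$, for $2\le|\sigma|<k$: The last node of $\sigma$
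sends a word from $Y(\sigma)$. The word passes to $Z(\sigma w)$. The gain is
$Y(\sigma)-Z(\sigma w)$.
\end{itemize}
Increases of $Q(d,d)$ are omitted. The \emph{source} of an action is the
height that it decreases. The \emph{net gain} is
$\hat g(a,w)=\max\{g(a,w)-\theta,0\}$.

\paragraph{Merges.}
Let $\sigma=(v_1,\dots,v_j)$ with $3\le j\le k$, and let
$\sigma_i=(v_{i+1},\dots,v_j,v_1,\dots,v_i)$ be its rotation ending at
position $i$. A \emph{merge} on $\sigma$ removes a word $e_i$ from
$Z(\sigma_i)$ for $i=1,\dots,j$, using the zero word whenever that queue is
empty. It then puts $e_i\oplus e_{i+1}$ into $Y(\sigma_i)$ for
$i=1,\dots,j-1$. Node $v_i$ knows both summands. The merge is \emph{enabled}
if
\begin{equation}\label{eq:merge}
 \sum_{i=1}^{j}Z(\sigma_i)-\sum_{i=1}^{j-1}Y(\sigma_i)>k^2 .
\end{equation}
The \emph{descendants} of an owed packet are its own word and, recursively,
all outputs of merges that have a descendant as an input.

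\paragraph{Plans.}
Time is divided into \emph{frames}. Gains and the following quantities always
refer to the heights at the start of the current frame. The \emph{pressure} at
$w\in C$ is
\[
 P(w)=\max\{Q(u,d)-Q(w,d): u\text{ covers }C,\ 1\le d\le n\}\ \ge0 .
\]
For each $d$ such that $Q(u,d)>0$ for some node $u$ covering $C$, let $u_d$ be
such a node with the largest counter. Let $x'$ be the uniform distribution on
the actions \emph{forward}$(u_d,d)$, or $x'=0$ if there are none. Let $x''$ be
a distribution on all actions of $C$ that maximizes
\begin{equation}\label{eq:lp}
 \min_{w\in C}\Big(h\sum_a x''(a)\,\hat g(a,w)-P(w)\Big).
\end{equation}
This is a linear program. Ties are broken by a fixed rule. The \emph{plan} of
$C$ is $x_C=(x'+x'')/2$, except that $x_C(a)=0$ if the source of $a$ is at
most $\theta$.

\begin{shaded}
\noindent Every frame consists of five steps.
\begin{enumerate}
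\item \emph{Exchange.} Every node learns the heights that determine the gains
and the plan of each cell that it covers.
\item \emph{Transmit.} In each of $L$ \emph{data rounds}, every node $u$
independently performs at most one action. It chooses each action $a$ with
sender $u$, of each cell $C$, with probability $x_C(a)/(2\chi)$. It sends the
first word of the stock or queue that it has not yet sent in this frame. The
header names the action, the color of $C$ and the position of the word.
\item \emph{Claim.} The nodes of each cell $C$ speak in the order of their
identifiers. Node $w$ claims data round $t$ if it witnessed an action of $C$
in that round, and its net gain is positive and at least twice that of the
latest claim for $t$ in $C$, if any. Then, for each $t$, the last claim in $C$
is executed. All other words stay where they were.
\item \emph{Flush.} The first $\min\{F_C,f\}$ words of $F_C$ are sent to all
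nodes of $C$ and leave the queue.
\item \emph{Update.} Each cell performs enabled merges, in a fixed order,
until none is left. An owed packet with no descendant left in any queue is
decoded and taken over by the node to which it is owed. Finally, a packet of
value $y$ injected for $(s,d)$ in this frame is \emph{admitted} if
$Q(s,d)<Ay$ held at the start of the frame. It then joins the stock and raises
$Q(s,d)$ by one. Otherwise it is dropped.
\end{enumerate}
\end{shaded}

Steps 1, 3 and 4 take $\lfloor\epsilon L/3\rfloor$ rounds each. They are
deterministic, and their implementation is given in
Section~\ref{sec:feasible}. Step~5 needs no communication. So a frame has
between $L$ and $2L$ rounds.

\section{Analysis of \Opal}

Section~\ref{sec:main} proves Theorem~\ref{th:main} from two lemmas, which are
established in Sections~\ref{sec:plan} and~\ref{sec:feasible}.
Section~\ref{sec:lower} proves Theorem~\ref{th:lower}. We need one standard
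tail bound.

\begin{lemma}\label{lem:tail}
Let $X_1,\dots,X_m\in[0,M]$ be adapted to a filtration, and let $\mu_t$ be the
conditional expectation of $X_t$ given the past. Then
$\sum_t\mu_t\le2\sum_tX_t+2\lambda M$ with probability at least
$1-e^{-\lambda}$.
\end{lemma}
\begin{proof}
Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional expectation of $e^{-X_t/M}$
is at most $e^{-\mu_t/(2M)}$. Thus $\E\exp(\sum_t(\mu_t/2-X_t)/M)\le1$, and
Markov's inequality applies. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:main}

Let $\rho=\min\{r,h\}$. For a given frame, let $F_C^+=\max\{F_C-f,0\}$, taken
at the start of the frame. The first lemma says that the plan serves every
listener in proportion to its pressure.

\begin{lemma}\label{lem:plan}
In every frame, for every cell $C$ and every $w\in C$,
\[
 \sum_a x_C(a)\,\hat g(a,w)\ \ge\ \frac{P(w)-k\theta-2F_C^+/k}{2\rho}.
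\]
\end{lemma}

The second says that the protocol can be carried out.

\begin{lemma}\label{lem:feasible}
If $B\ge B_0$, the following holds in every execution.
\begin{itemize}
\item[(a)] No height ever exceeds $H$.
\item[(b)] Steps 1, 3 and 4 succeed within their allotted rounds.
\item[(c)] Senders never run out of words, owed packets are decoded correctly,
and at the end of each frame at most $3n^2\Lambda$ admitted packets are
undelivered.
\end{itemize}
\end{lemma}

Let $\Phi$ be half the sum of the squares of all heights, so
$0\le\Phi\le RH^2$. For a data round $t$, let $X_t(C)$ be the net gain of the
claim executed for $t$ in $C$, or $0$ if there is none. It depends only on the
witnesses of round $t$ and the heights at the start of the frame, so it is
determined at the end of round $t$.

\begin{lemma}\label{lem:potential}
In a frame in which packets of total value $y$ are admitted, $\Phi$ grows by
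at most
\[
 2Ay-\sum_{t,C}X_t(C)-\sum_C fF_C^+ .
\]
\end{lemma}
\begin{proof}
Execute the claims one at a time. A given height is decreased only through
transmissions of one node, each of which is executed at most once. It is
increased only by one cell, which executes at most $L$ claims. So during
Step~3 every height stays within $L$ of its initial value. One execution
lowers one height and raises at most two, each by one. It therefore changes
$\Phi$ by at most $-g+3L+3/2\le-(g-\theta)=-\hat g$.

Step 3 does not touch $F_C$. If $F_C\ge f$, the flush lowers $\Phi$ by
$fF_C-f^2/2\ge fF_C^+$. Otherwise $F_C^+=0$ and the flush does not raise
$\Phi$.

Now consider a merge on a tuple of length $j$. A queue of length $b$ that
occurs $m$ times as an input contributes at most
$((b-m)^2-b^2)/2=-mb+m^2/2$ to the change of $\Phi$. This is also true if it
runs empty. A queue that occurs $m$ times as an output contributes $mb+m^2/2$.
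The quadratic terms add up to at most $j^2/2+(j-1)^2/2\le k^2$.
By~(\ref{eq:merge}), every merge lowers $\Phi$ by at least $1$. In particular,
Step~5 terminates.

Finally, at most $2L$ packets per frame are admitted to one counter. When a
packet of value $y'$ is admitted, the counter is therefore below $Ay'+3L$, and
$\Phi$ grows by at most $Ay'+3L+1/2\le2Ay'$. \qed
\end{proof}

Next we relate the net gains to what the jammer leaves open. For any round
$t$, data round or not, put
\[
 M_t(C)=\max\big(\{0\}\cup
 \{P(w)-k\theta: w\in C\text{ is non-jammed in round }t\}\big).
\]
For a data round, let $\mu_t(C)$ be the expectation of $X_t(C)$ given the
history and the adversary's decisions for round $t$.

\begin{lemma}\label{lem:access}
In every frame and every cell $C$,
\[
 \sum_{\text{all rounds }t}M_t(C)\ \le\
 32\chi\rho\Big(\sum_{\text{data rounds }t}\mu_t(C)+fF_C^+\Big).
\]
\end{lemma}
\begin{proof}
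Fix a data round $t$ and a non-jammed $w\in C$. Let $U$ be the set of nodes
within distance $1$ of $w$, including $w$. Every cell covered by a node of $U$
lies within distance $2$ of $w$. By (G2) there are at most $\chi$ such cells,
so the transmission probabilities in $U$ add up to at most $1/2$.

The sender of any action $a$ of $C$ belongs to $U$. By independence and the
union bound, with probability at least $x_C(a)/(4\chi)$ it performs $a$ while
the rest of $U$ is silent. In this event $w$ is a witness of $a$, and the
claim rule ensures $X_t(C)\ge\hat g(a,w)/2$. These events are disjoint for
different $a$. Hence
\[
 \mu_t(C)\ge\frac1{8\chi}\sum_a x_C(a)\,\hat g(a,w),
\]
and Lemma~\ref{lem:plan} yields $M_t(C)\le16\chi\rho\,\mu_t(C)+2F_C^+/k$.
Since $2L/k\le16\chi f$ and $\rho\ge1$, the data rounds contribute at most
half of the stated bound.

There are at most $\epsilon L$ other rounds. Each contributes at most
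$M^*=\max\{0,\max_{w\in C}P(w)-k\theta\}$. As $L\ge T$, a node of largest
pressure is non-jammed in at least $\epsilon L$ data rounds, and in these
$M_t(C)=M^*$. So the other rounds contribute no more than the data rounds.
\qed
\end{proof}

Now fix an interval $I$. All sums below range over the complete frames in $I$.
Let $y_{\rm adm}$ be the value admitted in these frames. Consider the packets
that count for an optimal schedule. Those injected outside the complete
frames, or in the last complete frame, have total value at most $6n^3L$. Among
the others, those admitted by \Opal\ have value at most $y_{\rm adm}$. Call
the remaining ones \emph{missed}, and let $y_{\rm miss}$ be their value.

Take a missed packet of value $y$ with source $s$ and destination $d$. Trace
it back from $d$, always following the hop by which a node first obtained it.
This gives a simple path with at most one hop per round. Give each hop
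$u\to v$ the weight $Q(u,d)-Q(v,d)-k\theta$, using the heights at the start of
the frame of that hop. Since $D\le L$, all hops lie in the frame of injection
or the next one. The differences telescope within a frame, and a counter falls
by at most $L$ from one frame to the next. The packet was dropped, so
initially $Q(s,d)\ge Ay$. The weights of its hops therefore add up to at least
\[
 Ay-L-nk\theta\ \ge\ Ay/2 .
\]

Consider such a hop $u\to v$ in round $t$, and let $C$ be the cell of $v$.
By (G1), $u$ covers $C$. Also, $v$ is non-jammed, so the weight of the hop is
at most $M_t(C)$. Moreover, no other hop of these paths ends in $C$ in round
$t$. Its receiver would be a neighbor of $u$, so it would have to come from
$u$ and carry the same packet. With Lemma~\ref{lem:access} we obtain
\[
 \frac A2\,y_{\rm miss}\ \le\ \sum M_t(C)\ \le\
 32\chi\rho\Big(\sum\mu_t(C)+\sum fF_C^+\Big).
\]
Apply Lemma~\ref{lem:tail} to $X_t=\sum_CX_t(C)\in[0,nH]$, and sum
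Lemma~\ref{lem:potential} over the frames. With probability at least
$1-e^{-\lambda}$,
\[
 \sum\mu_t(C)+\sum fF_C^+\ \le\
 2\big(2Ay_{\rm adm}+RH^2+\lambda nH\big).
\]
Thus $y_{\rm miss}\le256\chi\rho\,y_{\rm adm}+128\chi\rho(RH^2+\lambda nH)/A$.
We also have $\OPT(I)\le6n^3L+y_{\rm adm}+y_{\rm miss}$, and
Lemma~\ref{lem:feasible}(c) gives $\ALG(I)\ge y_{\rm adm}-3n^3\Lambda$.
Altogether,
\[
 \ALG(I)\ \ge\ \frac{\OPT(I)}{257\chi\rho}
 -\lambda\big(6n^3L+RH^2+nH+3n^3\Lambda\big).
\]
Since $\chi=O(\delta^{-2})$ and $\log H=O(k\log(kn)+\log(TD/\delta))$, the
ratio, $K$ and $B_0$ are as stated. This proves Theorem~\ref{th:main}.

\subsection{Proof of Lemma~\ref{lem:plan}}\label{sec:plan}

An action whose source is at most $\theta$ has net gain $0$ for every witness.
Removing such actions from the plan therefore costs nothing. Write
$\Delta(w)=P(w)-k\theta-2F_C^+/k$. We may assume $\Delta(w)>0$, and it
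suffices to show
\begin{equation}\label{eq:two}
 \sum_a x'(a)\,\hat g(a,w)\ge\frac{\Delta(w)}r
 \qquad\text{and}\qquad
 \sum_a x''(a)\,\hat g(a,w)\ge\frac{\Delta(w)}h .
\end{equation}
A counter $Q(u,d)$ can be positive only if a packet for $d$ has been injected,
so $x'$ is uniform on at most $r$ actions. If $d$ attains the maximum in
$P(w)$, then \emph{forward}$(u_d,d)$ is one of them and has gain $P(w)$ at
$w$. This proves the first inequality.

For the second, we show that the optimum of~(\ref{eq:lp}) is at least
$-k\theta-2F_C^+/k$. By the minimax theorem for matrix games, this optimum
equals
\[
 \min_q\ \big(h\gamma(q)-\E_{w\sim q}P(w)\big),
 \qquad\text{where}\quad
 \gamma(q)=\max_a\E_{w\sim q}\,\hat g(a,w)
\]
and $q$ ranges over the distributions on $C$. Fix $q$ and put
$\beta=\gamma(q)+\theta$. Then $\E_{w\sim q}\,g(a,w)\le\beta$ for every
action~$a$.

Let $y_j$ and $z_j$ be the expectations of $Y(\sigma)$ and $Z(\sigma)$ when
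$\sigma$ consists of $j$ independent samples from $q$. In particular,
$y_k=F_C$. We derive three inequalities.

If $P(v)>0$, take the action \emph{enter}$(u,v,d)$ for a pair $(u,d)$
attaining $P(v)$. It shows $P(v)-\E_wY(vw)\le\beta$, which is trivially true
if $P(v)=0$. Averaging over $v\sim q$ gives
\begin{equation}\label{eq:enter}
 \E_{v\sim q}P(v)\le\beta+y_2 .
\end{equation}
Averaging over the actions \emph{spread}$(\sigma)$ with $|\sigma|=j$ gives
\begin{equation}\label{eq:spread}
 y_j\le\beta+z_{j+1}\qquad(2\le j<k).
\end{equation}
At the start of a frame no merge is enabled. All rotations of a tuple of
independent samples have the same distribution. So averaging the negation
of~(\ref{eq:merge}) over tuples of length $j+1$ gives
\begin{equation}\label{eq:avgmerge}
 (j+1)z_{j+1}\le j\,y_{j+1}+k^2\qquad(2\le j<k).
\end{equation}

From (\ref{eq:spread}) and (\ref{eq:avgmerge}) we get
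\[
 \frac{y_j}j-\frac{y_{j+1}}{j+1}\ \le\ \frac\beta j+\frac{k^2}{j(j+1)} .
\]
Summing over $j=2,\dots,k-1$ and doubling yields
$y_2\le(h-1)\beta+k^2+2F_C/k$. By~(\ref{eq:enter}),
\[
 \E_{v\sim q}P(v)\ \le\ h\gamma(q)+h\theta+k^2+2f/k+2F_C^+/k .
\]
Since $h\le k-1$ and $k^2+2f/k\le2L\le\theta$, the right-hand side is at most
$h\gamma(q)+k\theta+2F_C^+/k$. This proves~(\ref{eq:two}) and the lemma.

\subsection{Proof of Lemma~\ref{lem:feasible}}\label{sec:feasible}

The three parts are proved together by induction over the frames.

\paragraph{(a) Heights.}
Let $H_2=nA+3L\le2nA$ and $H_j=jH_{j-1}$, so that $H_k\le H$. We claim
$Q(v,d)\le H_2$, $Y(\sigma)\le H_{|\sigma|}$ and
$Z(\sigma)\le H_{|\sigma|-1}$.

A counter grows by at most $3L$ in a frame. It grows only if it started the
frame below $nA$ or more than $\theta$ below another counter. A queue $Y(vw)$
grows by at most $L$, and only if it started more than $\theta$ below a
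counter. A queue $Z(\sigma w)$ grows by at most $L$, and only if it started
more than $\theta$ below $Y(\sigma)$. Finally, $Y(\sigma)$ with
$|\sigma|=j\ge3$ grows only by merges. By~(\ref{eq:merge}), it is below
$jH_{j-1}-k^2$ just before a merge that feeds it, and it then gains fewer than
$k$ words. So all bounds are preserved.

\paragraph{(b) Control traffic.}
A height, an identifier or a color fits into one word. If a node repeats a
word for $T$ rounds without interference, every listening neighbor receives
it.

Step~1 makes two passes over the identifiers $1,\dots,n$. Each identifier has
a fixed slot in each pass, and each word is repeated $T$ times. In the first
pass a node announces its counters, the color of its cell and the colors of
the cells that it covers. By (G2), these colors identify the cells to its
neighbors. Now the nodes of a cell $C$ know its members, the nodes covering
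it, and all heights that determine its gains and plan. In the second pass they
announce these data, which reach all nodes covering $C$. A node needs at most
$\chi+3n+1+R\le6\chi n^k$ words in total. The step thus takes at most
$6\chi n^{k+1}T\le\epsilon L/3$ rounds.

In Steps 3 and 4 the colors take turns of $\lfloor\epsilon L/(3\chi)\rfloor$
rounds. In each cell of the current color, the nodes speak one after another.
A node with a text of $\ell$ words first repeats the length of the text for
$T$ rounds. It then sends a Reed--Solomon encoding of the text over
$\mathrm{GF}(2^{B+1})$. The encoding has $T+\lceil\ell/\epsilon\rceil$ words,
any $\ell$ of which determine the text. (Such a code exists as long as its
length is at most the field size, and here the length is at most $L\le2^B$.)
A node covering the cell hears no other cell of this color, and it is
non-jammed for at least $\ell$ of these words. So all covering nodes learn all
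texts. In particular, senders learn which of their transmissions are executed.

If the texts of a cell have at most $f+n$ words in total, they take at most
\[
 n(2T+1)+\frac{f+n}\epsilon\ \le\
 \frac{\epsilon L}{8\chi}+\frac{5nT}\epsilon\ \le\
 \frac{\epsilon L}{3\chi}-1
\]
rounds. Step~4 sends at most $f$ words per cell. In Step~3, a claim names a
round, an action and a position. There are at most $L$ possibilities for each,
so $3\lceil\log L\rceil$ bits suffice. (Likewise, a header has at most
$2\lceil\log L\rceil<B$ bits.) The net gains of the claims for one round are
integers in $[1,H]$ that at least double, so there are at most $1+\log H$ such
claims. All claims of a cell together have at most $12L\log^2H\le fB$ bits.
After padding each text, they fill at most $f+n$ words.

\paragraph{(c) Decoding.}
Call a word \emph{cleared} if it has been flushed, or if it has been an input
of a merge all of whose outputs are cleared. An owed packet has no descendant
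in a queue exactly if its word is cleared.

We claim that a cleared word can be computed by every node in its tuple. Note
that the tuple of a word is only extended when the word moves. For flushed
words the claim is immediate. For the others, use induction backwards in the
order of creation, and consider a merge on $(v_1,\dots,v_j)$ with cleared
outputs. The tuple of each output contains all of $v_1,\dots,v_j$. So each
$v_i$ can compute $e_1\oplus e_2,\dots,e_{j-1}\oplus e_j$. It also knows
$e_i$, and thus obtains all inputs. This proves the claim. The tuple of a
packet owed to $v$ begins with $v$, so $v$ can decode it in Step~5.

A merge has at most $k$ inputs, and a chain of merges has length at most
$k-2$, with $j$ inputs at tuple length $j$. Hence a word descends from at most
$k!$ owed packets. The queues hold at most $RH$ words, so at most $\Lambda$
packets are owed at the end of a frame.

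The stock of $v$ for $d$ has size $Q(v,d)+\Lambda$ minus the number of packets
for $d$ that are owed to $v$. This lies between $Q(v,d)$ and $H+\Lambda$. A
plan uses only sources larger than $\theta>L$, so no sender runs out of words.
Finally, an admitted packet that is not delivered is in a stock or is owed.
There are at most $n^2(H+\Lambda)+\Lambda\le3n^2\Lambda$ such packets. This
proves the lemma.

\subsection{Limitations of All Protocols}\label{sec:lower}

We now prove Theorem~\ref{th:lower}. A $c$-competitive protocol satisfies
$\E\,\ALG\ge c\,\E\,\OPT-2K$. We let $B$ be even and tend to infinity, and we
put $t=2^{B/2}$. All our instances have $\E\,\OPT\ge t$, so $K$ is negligible
and it suffices to bound $\E\,\ALG/\E\,\OPT$.

Let $p=\lfloor1/(2\epsilon)\rfloor$. In all instances, every $p$th round is
\emph{free}: nobody is jammed. A window of $w\ge T$ rounds contains at least
$\lfloor w/p\rfloor\ge\epsilon w$ free rounds. So the adversary is
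$(T,1-\epsilon)$-bounded whatever it does in the other rounds. At most a
$4\epsilon$-fraction of any initial sequence of rounds is free.

The content of a packet consists of its injection round, written with $B/2$
bits, and $B/2$ independent random bits. Let $W$ be the random bits addressed
to some set of nodes, and suppose that the outputs of these nodes are
determined by a random variable $V$. Each delivery fixes $B/2$ bits of $W$.
Writing $\Ent$ for entropy and $\Inf$ for mutual information, we get
\begin{equation}\label{eq:count}
 \E[\text{number of packets delivered to these nodes}]\ \le\
 \frac2B\,\Inf(W;V).
\end{equation}
For oblivious adversaries we apply this with all coins of the protocol fixed,
and then average.

\paragraph{A single-hop instance.}
Place $s,v_1,\dots,v_m$ within distance $1/2$ of each other. In each of $t$
rounds, $s$ gets one packet for every $v_j$. In a round that is not free, at
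most one node is non-jammed. It is $v_j$ with probability $q_j$, independently
of everything else. Let $N_j$ be the expected number of packets delivered to
$v_j$. The next lemma follows the degraded-channel argument
of~\cite{ggt,wang}. We give the proof because here the receivers can also
transmit.

\begin{lemma}\label{lem:outer}
Let $\varphi_j=q_1+\dots+q_j$ and assume $q_1\ge\epsilon$. Then every protocol
satisfies $\sum_jN_j/\varphi_j\le30t$.
\end{lemma}
\begin{proof}
Let $W_j$ be the random bits for $v_j$. Let $S_\tau$ be the channel state in
round $\tau$, which is idle, busy or a message. Its entropy is at most $2B+1$.
Let $V^j_\tau$ consist of the set of jammed nodes in round $\tau$, together
with $S_\tau$ if one of $v_1,\dots,v_j$ is non-jammed. These variables
determine the outputs of $v_j$. The jamming in round $\tau$ is independent of
the packets, of the past and of $S_\tau$. By~(\ref{eq:count}), the
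independence of the $W_j$, and the chain rule,
\[
 \frac B2N_j\ \le\ \Inf(W_j;V^j_{\le t}\mid W_{<j})
 \ =\ \sum_\tau\varphi_{j,\tau}\,\Inf(W_j;S_\tau\mid W_{<j},V^j_{<\tau}),
\]
where $\varphi_{j,\tau}=1$ in free rounds and $\varphi_{j,\tau}=\varphi_j$
otherwise.

Put $a_{j,\tau}=\Ent(S_\tau\mid W_{<j},V^j_{<\tau})$ and $a_{m+1,\tau}=0$.
Since $V^{j+1}$ determines $V^j$, the mutual information in the last sum is at
most $a_{j,\tau}-a_{j+1,\tau}$. Summed over $j$, these differences are at most
$2B+1$. Also, $\varphi_{j,\tau}/\varphi_j$ is at most $1/\epsilon$ in free
rounds and equals $1$ otherwise. Thus
$\sum_jN_j/\varphi_j\le(2/B)(2B+1)(t+4t)\le30t$. \qed
\end{proof}

\paragraph{Part (a).}
Let $m=\min\{r,\lfloor\log(1/\epsilon)\rfloor\}$ and $q_j=2^{j-m-1}$. Give the
packets for $v_j$ the value $1/q_j\le1/\epsilon$. As $\varphi_j<2q_j$,
Lemma~\ref{lem:outer} gives $\E\,\ALG\le60t$. A schedule can serve the most
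valuable non-jammed receiver in each round, with a packet injected in that
round. This earns at least $m$ per round in expectation. Hence $c\le60/m$.

For unit values, let $m=\lfloor1/\epsilon\rfloor$ and $q_j=1/m$. Then
$\OPT\ge t$. Number the receivers so that $N_1\ge\dots\ge N_m$. By Chebyshev's
sum inequality,
\[
 30t\ \ge\ \sum_j\frac mjN_j\ \ge\
 \Big(\sum_j\frac1j\Big)\sum_jN_j\ \ge\ \ln(1/\epsilon)\,\E\,\ALG .
\]
Hence $c\le30/\ln(1/\epsilon)$.

\paragraph{Part (b)(i).}
Use the last instance again. A protocol that does not code delivers at most
one packet in a free round. In any other round, it delivers a packet only if
the non-jammed node is the destination of the one transmitted packet. This has
probability at most $1/m\le2\epsilon$. So $\E\,\ALG\le6\epsilon t$.

\paragraph{Part (b)(ii).}
Let $m=\lceil\epsilon^{-2}\rceil$. For $1\le i\le m$, place $u_i$ at
$(i/(2m),0)$ and $v_i$ at $(i/(2m),1)$. Place $a$ at $(0,-1/2)$ and $b$ at
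$(0,-1/4)$. The only neighbor of $v_i$ outside $\{v_1,\dots,v_m\}$ is $u_i$,
and $b$ is adjacent to all $u_i$. In each of $t$ rounds, inject a packet of
value $1$ for every pair $(u_i,v_i)$ and one of value $m$ for $(a,b)$.

In a round that is not free, the adversary computes the expected number $S$ of
nodes $u_i$ that will transmit. If $S<4/\epsilon$, it leaves exactly
$v_1,\dots,v_m$ non-jammed. Otherwise it leaves exactly $b$ non-jammed. With
$\delta=0$, a schedule earns $m$ in every round, by letting either all $u_i$
or only $a$ transmit. So $\OPT\ge mt$.

Given their own coins, the outputs of the $v_i$ are determined by a log that
records, for each round, whether they are jammed and, if not, which $u_i$
transmit what. For $B\ge m$, a prefix-free encoding uses $2$ bits per round
and $4B$ bits per recorded transmission. The expected number of recorded
transmissions is at most $(4/\epsilon+4\epsilon m)t\le8\epsilon mt$. Entropy
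is at most expected code length. So~(\ref{eq:count}), conditioned on these
coins, shows that the $v_i$ obtain $O(\epsilon mt)$ packets in expectation.

Given the history, the $u_i$ decide independently. If $S\ge4/\epsilon$, then
by Chebyshev's inequality fewer than two of them transmit with probability at
most $4/S\le\epsilon$. So, including free rounds, the channel at $b$ is
non-busy in at most $5\epsilon t$ rounds in expectation. It can thus be
described by $t+5\epsilon t(2B+1)$ bits in expectation. As before, $b$ obtains
$O(\epsilon t)$ packets, of value $m$ each. Hence $c=O(\epsilon)$.

\paragraph{Part (b)(iii).}
Let $m=\lceil1/\epsilon\rceil$. Place $s$ at $(0,0)$, a relay $u$ at
$(0.6,0)$, and $v_1,\dots,v_m$ within distance $0.05$ of $(1.2,0)$. In each of
the first $t$ rounds, $s$ gets a packet of value $1$ for every $v_j$. Choose
$J\in\{1,\dots,m\}$ uniformly. Apart from free rounds, only $u$ is non-jammed
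in the first $t$ rounds, and only $v_J$ in the next $t$ rounds. With
$D=\infty$, a schedule moves $t$ packets to $u$ and then to $v_J$, so
$\OPT\ge t$.

The nodes $v_j$ with $j\ne J$ see only one common channel state in each of at
most $8\epsilon t$ free rounds. By~(\ref{eq:count}), conditioned on $J$, they
obtain $O(\epsilon t)$ packets.

Let $V_1$ record what $s$ transmits in the first $t$ rounds, and $V_2$ what it
transmits in the later free rounds. Together with $J$, these determine the
outputs of $v_J$. Let $W_j$ be the random bits for $v_j$. The variables $W_j$
are independent, and $(W_1,\dots,W_m,V_1)$ is independent of $J$. Therefore
\[
 \Inf(W_J;V_1,V_2\mid J)\ \le\ \frac1m\sum_j\Inf(W_j;V_1)+\Ent(V_2)
 \ \le\ \Big(\frac tm+8\epsilon t\Big)(2B+1).
\]
So $v_J$ also obtains $O(\epsilon t)$ packets in expectation. This completes
the proof of Theorem~\ref{th:lower}.

\section{Conclusion}

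In unit disk networks, measured against bounded-delay routing over slightly
shortened hops, not knowing the jammer's next move costs a factor of
$\Theta(\min\{r,\log(1/\epsilon)\})$ in end-to-end throughput. For general
traffic, coding reduces this loss exponentially.

Several questions remain. Our additive term is exponential in $\epsilon^{-2}$,
and we have not determined what is achievable when it must be polynomial in
$1/\epsilon$. We have not optimized the dependence on $\delta$, and \Opal\
relies on positions and known parameter bounds. It would also be interesting
to treat the SINR model, and benchmarks that may themselves use coding.

\end{document}
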